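\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\lo}{\underline\alpha}
\newcommand{\hi}{\overline\alpha}
\newcommand{\ah}{\hat\alpha}
\newcommand{\eps}{\varepsilon}

\title{Paying for Reviews under L\'evy Signals: Efficient Stopping, Learning Speed and a Tight Welfare Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopolist sells a safe product and a risky product of unknown binary quality, and pays buyers with private reporting costs to publish their experience. Zhang, Cheng and Weng study this market under conclusive news. We characterize the optimal scheme for every informative L\'evy signal that does not reveal quality instantly, and every cost distribution with a continuous positive density on an interval $[0,\bar c]$. We determine exactly which signals make the monopolist abandon the risky product at the efficient belief for all cost distributions, which do so only for high costs, and which never do. Any Brownian component puts a signal in the last class. The monopolist collects reports no faster than the planner if the integral of the cost distribution function is log-concave. Among regular distributions this condition is necessary for the ranking to hold in every market, and the ranking can fail under the original assumptions. Finally, monopoly profit is at least the first-best surplus of a market whose reports are $1-1/e$ times as informative. This constant is tight.
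\end{abstract}

\section{Introduction}

Reviews tell later buyers whether a new product is good, but writing one takes effort. A platform can pay for that effort. Since it does not know what a review costs a given buyer, it must leave a rent to those who write one. How does this rent distort what the market learns?

\citet{ZCW23} answer the question for an exponential bandit, in which one success proves that the product is good. Their main results are their Propositions 4.5 and 4.7. As the belief rises, the monopolist passes through four phases: Safe Arm, Partial Coverage, Full Coverage and Non Bonus. He gives up on the risky product at the same belief as a social planner. They also state that, at each belief, he induces a report with weakly lower probability. A later revision adds conclusive bad news \citep{ZCW26}.

Few actual reviews are conclusive. In this paper the evidence in reviews is a general L\'evy signal. It may combine Brownian noise with good and bad news of any strength. We keep two quality levels and a continuous positive cost density on $[0,\bar c]$. We drop the assumptions that virtual costs increase and that $\bar c$ is large.

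We first show that the order of the phases survives and that the bonus is single-peaked in the belief. The Non Bonus phase exists if and only if the belief cannot jump down (Proposition \ref{p:switch}).

We then find the exact scope of efficient stopping (Proposition \ref{p:stop}). The monopolist's lower cutoff is efficient if and only if the planner's equals an explicit look-ahead cutoff that does not involve reporting costs. This holds for all cost distributions exactly when the belief can rise only through conclusive good news. For two further classes of signals it holds exactly when costs are scaled above a threshold. For every other signal the monopolist quits strictly too early.

Finally we compare speed and surplus. The speed ranking holds for all our signals when the integral of the cost distribution function is log-concave. For every regular distribution without this property it fails in some exponential bandit (Proposition \ref{p:speed}). One counterexample meets all the assumptions of \citet{ZCW23}, so the first assertion of their Proposition 4.7 needs an extra hypothesis. Surplus, in contrast, can be bounded with no shape restriction. Monopoly profit alone is at least the surplus of a planner who gets a fraction $1-1/e$ of the information from each report, and no larger fraction works (Proposition \ref{p:surplus}).

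\section{Literature Review}

The market, the four phases and the planner's benchmark come from \citet{ZCW23}, whose December 2023 numbering we use. According to its abstract, \citet{ZCW26} treats conclusive good and bad news and finds that the Non Bonus phase is special to the case without bad news. We have seen only that abstract, so our statements about purely conclusive news may overlap with the revision. Paying for evaluations goes back to \citet{ARZ}. \citet{KMP} and \citet{CH} induce exploration through recommendations, and \citet{BV} study costly disclosure by prosocial consumers.

Our signals include those of \citet{BH}, \citet{KRC} and \citet{KR10,KR15}. \citet{CS} solve a L\'evy bandit with good-news jumps and no reporting costs, and we formulate policies as time changes as they do. In bandit games, too, conclusive good news is special, because it removes the encouragement effect. \citet{HKR} show that the existence of efficient equilibria turns on the presence of a diffusion and on where the belief lands after a jump. There a diffusion makes efficiency attainable, whereas here it rules it out. The observation that, with convex costs, the intensity of experimentation rises with the value at stake is due to \citet{MS}.

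Two ingredients of the proofs come from other fields. The static inequality behind $1-1/e$ is a form of the value-covering bound for first-price auctions (\citealp{ST}; \citealp[Lemma 4]{HHT}). Our part is to carry it to the dynamic problem and to show that it stays tight there. Comparing a solution with a translate of another is the sliding method of \citet{BN}, and our polynomial barriers are of the kind used for compact support principles \citep{PS}.

\section{Model Set Up}

We work in the continuous-time limit of \citet[equations (7) and (9)]{ZCW23}. A seller with discount rate $r>0$ faces a flow of short-lived buyers. The safe arm gives flow utility $s$. The risky arm gives expected flow utility $g>s>0$ in state $G$ and $0$ in state $B$. The public belief in $G$ is $\alpha$. Write
\[
\alpha^*=s/g,\qquad f(\alpha)=\max\{s,\alpha g\},\qquad d(\alpha)=(s-\alpha g)^+ .
\]
A buyer of the risky arm can publish his experience at a private cost, drawn independently from $H$.

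\begin{assumption}\label{a:H}
$H$ has a continuous, strictly positive density $h$ on its support $[0,\bar c]$.
\end{assumption}

We call $H$ \emph{regular} if, in addition, $h$ is $C^1$ and $\beta(c)=c+H(c)/h(c)$ has a positive derivative. The latter is equivalent to $(1/H)''>0$. Regularity is assumed only where stated.

\textbf{Signals.} Let $L_\tau$ be the log-likelihood ratio of $G$ against $B$ after a mass $\tau$ of reports.

\begin{assumption}\label{a:L}
In state $\theta$, $L$ is a L\'evy process with Gaussian variance $\sigma^2$ and jump measure $\nu_\theta$ on $[-\infty,\infty]\setminus\{0\}$, frozen after an infinite jump. We have $\int(1\wedge y^2)\,d(\nu_G+\nu_B)<\infty$, and $\sigma,\nu_G,\nu_B$ are not all zero.
\end{assumption}

Both assumptions are maintained throughout. Bayes' rule fixes the drift of $L$. It also gives $\nu_G(dy)=e^y\nu_B(dy)$ for finite $y$, and $\nu_G(\{-\infty\})=\nu_B(\{\infty\})=0$. Positive jumps are \emph{good news}, negative jumps are \emph{bad news}, and infinite jumps are \emph{conclusive}. The exponential bandit has $\sigma=0$, $\nu_B=0$ and $\nu_G$ equal to a mass $\lambda$ at $\infty$.

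Put
\[
\alpha\oplus y=\frac{\alpha e^y}{\alpha e^y+1-\alpha},\qquad \nu_\alpha=\alpha\nu_G+(1-\alpha)\nu_B ,
\]
with $0\oplus y=0$ and $1\oplus y=1$. The posterior $A_\tau=\alpha\oplus L_\tau$ is a Feller martingale with c\`adl\`ag paths, and jumps of $L$ arrive with intensity $\nu_{A_{\tau-}}$. By It\^o's formula, the generator of $A$ on $C^2[0,1]$ is
\begin{equation}\label{gen}
\LL\varphi(\alpha)=\tfrac12\sigma^2\alpha^2(1-\alpha)^2\varphi''(\alpha)+\int\big[\varphi(\alpha+\Delta)-\varphi(\alpha)-\Delta\varphi'(\alpha)\big]\nu_\alpha(dy),
\end{equation}
where $\Delta=(\alpha\oplus y)-\alpha$.

\textbf{Seller's Policy.} Each arm is priced at its expected utility, and ties are broken as the seller wishes. He offers a bonus $b\in[0,\bar c]$ that does not depend on what a report says, so a fraction $H(b)$ of buyers take the risky arm and report. He also picks the total share $p\in[H(b),1]$ of the risky arm. The planner likewise picks $p$ and a cost cutoff $b$, but counts only true costs. The flow costs of reporting for the monopolist ($M$) and the planner ($P$) are
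\[
K_M(b)=bH(b),\qquad K_P(b)=\int_0^bc\,dH(c).
\]
Let $(\mathcal F_\tau)$ be the right-continuous filtration of $L$. A policy is a process $(b_t,p_t)$ such that each $\tau_t=\int_0^tH(b_u)du$ is a stopping time and $(b_t,p_t)$ is progressively measurable for $(\mathcal F_{\tau_t})$. It need not be Markovian. With $\alpha_t=A_{\tau_t}$, the values in flow units are
\[
v_i(\alpha)=\sup\ \E_\alpha\int_0^\infty re^{-rt}\big[p_t\alpha_tg+(1-p_t)s-K_i(b_t)\big]dt,\qquad i\in\{M,P\}.
\]

When $b=0$, the choices $p=0$ and $p=1$ are Safe Arm and Non Bonus. When $b>0$, the choices $p=H(b)$ and $p=1$ are Partial and Full Coverage. Their common extreme $b=\bar c$ is Immediate Revelation.

\section{Model Analysis}

Proposition \ref{p:switch} describes the optimal schemes. Propositions \ref{p:stop}--\ref{p:surplus} compare the monopolist with the planner. All proofs are in the appendix.

\subsection{Value Functions}

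If a report is worth $x$, the net gain from collecting reports is
\begin{equation}\label{Phi}
\Phi_i(x)=\max_{b\in[0,\bar c]}\{H(b)x-K_i(b)\}.
\end{equation}
This function is convex and 1-Lipschitz. It vanishes for $x\le0$ and increases strictly to infinity on $[0,\infty)$, where $\Phi_P(x)=\int_0^xH$. Let $\psi_i$ be its inverse on $[0,\infty)$. Then $\psi_i$ is continuous, concave and strictly increasing, with $\psi_i(0)=0$. Let $w_i=v_i-f$ be the option value of learning, and $C_i=\{w_i>0\}$.

We do not assume that values are smooth. For continuous $\varphi$ and relatively open $O\subset[0,1]$, we say that \emph{$\LL\varphi\ge k$ on $O$} if
\[
\varphi(A_{\tau\wedge T})-\int_0^{\tau\wedge T}k(A_u)\,du
\]
is a submartingale from every prior in $O$, where $T$ is the exit time from $O$. The relations $\le$ and $=$ are defined likewise. Such statements can be added, and restricted to smaller open sets.

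\begin{lemma}\label{l:value}
For $i\in\{M,P\}$:
\begin{enumerate}
\item $v_i$ is continuous and convex, and $f\le v_i\le s+\alpha(g-s)$.
\item $\LL v_i\le r\,(d+\psi_i(w_i))$ on $[0,1]$, with equality on $C_i$.
\item Let $b_i(\alpha)$ be the largest maximizer in \eqref{Phi} at $x=\psi_i(w_i(\alpha))$. It is positive exactly on $C_i$. It is optimal to use $b_i(\alpha_t)$ and give non-reporters a myopically best arm. Every optimal policy uses a maximizer and a myopically best arm almost everywhere.
\end{enumerate}
\end{lemma}

Each decision maker thus behaves as if solving an undiscounted stopping problem in which a unit of reports costs $r(d+\psi_i(w_i))$. The two problems differ only through $\psi_i$.

\begin{lemma}\label{l:comp}
On $(0,\infty)$ we have $(1-1/e)\psi_M\le\psi_P<\psi_M$. Moreover $v_M\le v_P$, strictly on $C_P$.
\end{lemma}

\subsection{Optimal Switching}

\begin{proposition}\label{p:switch}
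There are cutoffs $0<\lo_P\le\lo_M<\alpha^*<\hi_M\le\hi_P\le1$ with the following properties.
\begin{enumerate}
\item Decision maker $i$ uses Safe Arm on $[0,\lo_i]$, Partial Coverage on $(\lo_i,\alpha^*)$, Full Coverage on $[\alpha^*,\hi_i)$ and Non Bonus on $[\hi_i,1]$.
\item $b_i$ is nondecreasing below $\alpha^*$ and nonincreasing above it. In particular, Immediate Revelation is used on an interval containing $\alpha^*$ or not at all.
\item If there are bad-news jumps, then $\hi_M=\hi_P=1$. Otherwise $\hi_M<\hi_P<1$.
\end{enumerate}
\end{proposition}

The first few reports are almost free. Just above a putative Non Bonus cutoff, even a small downward jump would reach beliefs at which learning has value, so these reports are worth buying. Brownian noise has no such effect.

\subsection{Welfare Analysis}

\subsubsection{Comparison of stopping beliefs}

Say that \emph{stopping is efficient} if $\lo_M=\lo_P$. For $\alpha<\alpha^*$, the rate at which reports raise the myopic payoff is
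\[
I(\alpha)=\int\big[f(\alpha\oplus y)-s\big]\nu_\alpha(dy)=\int_{(0,\infty]}\big(\alpha(g-s)-(1-\alpha)se^{-y}\big)^+\nu_G(dy).
\]
It is continuous and nondecreasing, with $I(0)=0$. Define the \emph{look-ahead cutoff}
\[
\ah=\sup\{\alpha<\alpha^*: I(\alpha)<r\,d(\alpha)\}.
\]
It does not depend on $H$. If there are good-news jumps, then $\ah<\alpha^*$ and $I(\ah)=rd(\ah)$. Otherwise $\ah=\alpha^*$. In the exponential bandit $\ah=rs/(\lambda(g-s)+rg)$, the cutoff of \citet{ZCW23}.

Two more features of the signal matter. The first is the weakest good news,
\[
y_0=\inf\{y\in(0,\infty]:\nu_G((0,y])>0\},
\]
with the convention $y_0=0$ if there are no good-news jumps. The second is the drift. If $\sigma=0$ and $\int(1\wedge|y|)\,d(\nu_G+\nu_B)<\infty$, then $L$ is the sum of its jumps and a drift $\mu=\int d(\nu_B-\nu_G)$. Since $\Delta\,\nu_\alpha=\alpha(1-\alpha)(\nu_G-\nu_B)$, in this case
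\begin{equation}\label{genBV}
\LL\varphi(\alpha)=\mu\alpha(1-\alpha)\varphi'(\alpha)+\int\big[\varphi(\alpha\oplus y)-\varphi(\alpha)\big]\nu_\alpha(dy)
\end{equation}
for all $\varphi\in C^1[0,1]$. For all other signals, which have unbounded variation, we set $\mu=+\infty$.

\begin{proposition}\label{p:stop}
We have $\lo_P\le\lo_M\le\ah$, and stopping is efficient if and only if $\lo_P=\ah$. Moreover:
\begin{enumerate}
\item If $y_0=\infty$ and $\mu\le0$, stopping is efficient for every $H$.
\item Suppose that either
\begin{enumerate}
\item[(a)] $y_0=\infty$ and $0<\mu<\infty$, or
\item[(b)] $\mu<\infty$, there are no bad-news jumps, and $\alpha^*<\ah\oplus y_0<1$.
\end{enumerate}
Then for every $H$ there is $\rho^*\in(0,\infty)$ such that, when all reporting costs are multiplied by $\rho>0$, stopping is efficient if and only if $\rho\ge\rho^*$.
\item In all other cases $\lo_M>\lo_P$ for every $H$.
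\end{enumerate}
\end{proposition}

At the cutoff the bonus is zero, so current rents play no role. Future rents do. A planner who experiments below $\ah$ is counting on the value of further learning, and the monopolist must share that value with reviewers. In case 2, high costs remove this motive for the planner as well. Table \ref{t} applies Propositions \ref{p:switch} and \ref{p:stop} to familiar signals.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}\hline
Signal & Non Bonus phase & Efficient stopping\\\hline
Conclusive good news & yes & always\\
Conclusive good and bad news, rates $\lambda_G\ge\lambda_B>0$ & no & always\\
Conclusive good and bad news, rates $\lambda_B>\lambda_G>0$ & no & iff $\rho\ge\rho^*$\\
Inconclusive Poisson good news (one jump size) & yes & iff $\rho\ge\rho^*$\\
Poisson bad news only & no & never\\
Inconclusive good news with any bad-news jumps & no & never\\
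Brownian, with or without good-news jumps & yes & never\\\hline
\end{tabular}
\caption{Examples}\label{t}
\end{table}

\subsubsection{Comparison of learning speeds}

\begin{proposition}\label{p:speed}
\leavevmode
\begin{enumerate}
\item Suppose $c\mapsto\int_0^cH$ is log-concave on $(0,\bar c]$. Then $b_M\le b_P$ at every belief, strictly on $C_P$ unless both equal $\bar c$. From a common prior and along each path of $L$, the planner has at least as many reports at every date.
\item Suppose $H$ is regular and $\int_0^cH$ is not log-concave on $(0,\bar c]$. In the exponential bandit with $\lambda=r=1$, $g=2s$ and $s$ large enough, $b_M>b_P$ on a nonempty open interval of beliefs.
\item The reversal in part 2 occurs in an example satisfying Assumptions 3.1--3.4 of \citet{ZCW23}: $g>s>0$, $H$ is regular with a smooth positive density, and $\bar c>(\lambda/r+1)(g-s)$.
\end{enumerate}
\end{proposition}

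Part 1 covers every log-concave $H$ \citep{BB}, including the uniform distribution. To see why a reversal is possible, note that both decision makers minimize $(w_i+K_i(b))/H(b)$, the cost of delay plus the outlay, per report. The outlay per report is $b$ for the monopolist and $\E[c\mid c\le b]$ for the planner. Where costs are bunched, the second rises faster than the first, so extra speed is cheaper for the monopolist. The inequality $\beta(c)>c$ does not settle the comparison, because the two first-order conditions involve different value functions.

\subsubsection{Social surplus under the monopolist}

Let $\Lambda(\alpha)$ be profit plus buyers' surplus under the monopolist's policy. For $\gamma>0$, let $v_P^\gamma$ be the planner's value when $\sigma^2,\nu_G,\nu_B$ are multiplied by $\gamma$. In that market a mass $\tau$ of reports carries the information of a mass $\gamma\tau$ in the original one.

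\begin{proposition}\label{p:surplus}
At every belief,
\[
v_P^{\,1-1/e}\ \le\ v_M\ \le\ \Lambda\ \le\ v_P .
\]
For each $\gamma>1-1/e$ there is a market with regular $H$ in which $\Lambda(\alpha^*)<v_P^\gamma(\alpha^*)$.
\end{proposition}

This also limits the early stopping found in Proposition \ref{p:stop}. The monopolist buys reports at every belief at which the planner with $\gamma=1-1/e$ would.

\section{Conclusion}

With binary quality, the order of the pricing phases and the single-peaked bonus do not depend on the form of the L\'evy signal. Efficient stopping does, and the speed ranking depends on the shape of the cost distribution. In all the markets we consider, monopoly costs society no more than losing a share $1/e$ of the information in each review.

\appendix
\section{Appendix: Proofs}

\subsection{Three Tools}

``Near $\alpha_0$'' means on some neighborhood of $\alpha_0$.

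\textbf{(T1) Maximum principle.} \emph{Let $\LL\varphi\ge k$ near $\alpha_0$, with $k$ continuous at $\alpha_0$. If $\alpha_0$ maximizes $\varphi$ on $[0,1]$, then $k(\alpha_0)\le0$. Without bad-news jumps, it suffices that $\alpha_0$ maximizes $\varphi$ on $[\alpha_1,1]$ for some $\alpha_1<\alpha_0$.}

Otherwise let $T$ be the exit time from a small neighborhood on which $k>0$. Right-continuity gives $T>0$, so $\E_{\alpha_0}\varphi(A_{1\wedge T})>\varphi(\alpha_0)$, which is impossible. For the second statement, note that $A_{1\wedge T}\ge\alpha_1$.

\textbf{(T2) Jumps.} \emph{If a continuous $\chi$ vanishes near $\alpha_0$, then near $\alpha_0$ the function $J\chi(\alpha)=\int\chi(\alpha\oplus y)\nu_\alpha(dy)$ is continuous and $\LL\chi=J\chi$.}

Up to the exit from a smaller neighborhood, $\chi(A)$ can become nonzero only through a jump with $|y|$ bounded away from zero. Such jumps have finite intensity. The claim follows from the compensation formula and dominated convergence.

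\textbf{(T3) Shifts.} \emph{For real $\delta$ let $S_\delta\varphi(\alpha)=(\alpha e^\delta+1-\alpha)\varphi(\alpha\oplus\delta)$. If $\alpha_0\in(0,1)$ and $\LL\varphi=k$ near $\alpha_0\oplus\delta$, then $\LL S_\delta\varphi=S_\delta k$ near $\alpha_0$.}

Let $T$ be a bounded stopping time and $Y$ a bounded $\mathcal F_T$-measurable functional of $L$. Since $A_T$ is the posterior,
\[
\E_\alpha\big[(A_Te^\delta+1-A_T)Y\big]=\alpha e^\delta\,\E_GY+(1-\alpha)\E_BY=(\alpha e^\delta+1-\alpha)\,\E_{\alpha\oplus\delta}Y .
\]
Apply this to $Y=\varphi(\alpha\oplus(\delta+L_T))$ and, at each time $u$, to $Y=1_{\{u<T\}}k(\alpha\oplus(\delta+L_u))$. The stopped process for $(S_\delta\varphi,S_\delta k)$ then has the same mean at all bounded stopping times, so it is a martingale.

We also use two bounds. The first is concavity, and the second follows from $H(c)\le\bar hc$, where $\bar h=\max h$:
\begin{equation}\label{psi}
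n\psi_i(w)\ge\psi_i(nw)\quad(n\ge1),\qquad\qquad\psi_P(w)\ge\sqrt{2w/\bar h}.
\end{equation}

\subsection{Proof of Lemma \ref{l:value} (Value Functions)}

Drop the index $i$. We construct a solution of part 2 and then verify that it is the value.

\emph{Construction.} For $\eps\in(0,1)$ let $\psi^\eps:\mathbb R\to\mathbb R$ be the inverse of $x\mapsto\Phi(x)+\eps x$. Its slopes lie in $[1/(1+\eps),1/\eps]$. With $q=r/\eps$, the map
\[
\varphi\longmapsto\E_{\,\cdot}\int_0^\infty e^{-q\tau}\big[q\varphi-rd-r\psi^\eps(\varphi-f)\big](A_\tau)\,d\tau
\]
is a contraction of $C[0,1]$ with modulus $1/(1+\eps)$. Let $v^\eps$ be its fixed point and $x^\eps=\psi^\eps(v^\eps-f)$. By the Markov property,
\[
\LL v^\eps=r(d+x^\eps)\ \text{ on }[0,1],\qquad v^\eps-f=\Phi(x^\eps)+\eps x^\eps .
\]

Since $f$ is convex, $\LL f\ge0$. So (T1) gives $x^\eps\ge-d\ge-s$ at a maximizer of $f-v^\eps$, which is a minimizer of $x^\eps$. At a maximizer of $v^\eps$, (T1) gives $x^\eps\le0$, hence $v^\eps\le f\le g$ there. Thus $v^\eps\le g$ and $x^\eps\le\psi(g)$ everywhere. Therefore $|x^\eps|\le N$ with $N$ independent of $\eps$.

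At a maximizer of $v^\eps-v^{\eps'}$, (T1) gives $x^\eps\le x^{\eps'}$. Hence $v^\eps-v^{\eps'}\le(\eps+\eps')N$, and $v^\eps$ converges uniformly to a continuous $v$ as $\eps\to0$. Put $w=v-f=\lim\Phi(x^\eps)\ge0$. Then
\[
x^\eps\le(x^\eps)^+=\psi(\Phi(x^\eps))\to\psi(w),
\]
and $x^\eps\to\psi(w)$ wherever $w>0$. Bounded convergence gives part 2 for $v$.

\emph{Verification.} Fix a policy and let $k_t=H(b_t)\,(d+\psi(w))(\alpha_t)$. Optional sampling at $\tau_t\le t$ and a change of variables give $\E[v(\alpha_t)-r\int_0^tk_udu]\le v(\alpha)$. Integrating against $re^{-rt}dt$ yields
\begin{equation}\label{ver}
\E\int_0^\infty re^{-rt}\big[v(\alpha_t)-k_t\big]dt\le v(\alpha).
\end{equation}
Since $H(b)\psi(w)-K(b)\le\Phi(\psi(w))=w$, the flow payoff satisfies
\begin{equation}\label{flow}
p_t\alpha_tg+(1-p_t)s-K(b_t)\le f(\alpha_t)-H(b_t)d(\alpha_t)-K(b_t)\le v(\alpha_t)-k_t .
\end{equation}
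So no policy earns more than $v$.

The largest maximizer in \eqref{Phi} is nondecreasing in $x$, so $b(\cdot)$ is Borel. It is zero off $C=\{w>0\}$. On $C$ we have $H(b)\ge w/\psi(w)$, which is locally bounded away from zero. Let $T$ be the exit time from $C$, and let
\begin{equation}\label{clock}
t(\tau)=\int_0^\tau\frac{du}{H(b(A_u))},\qquad\tau\le T .
\end{equation}
By right-continuity of $A$, this is continuous as a map into $[0,\infty]$, and it is strictly increasing while finite. Its inverse $\tau_t$, frozen at $T$, consists of stopping times and solves $\tau_t=\int_0^tH(b(A_{\tau_u}))du$. This defines the policy of part 3. For it, \eqref{flow} holds with equality, and so does \eqref{ver} because $\tau_t\le T$. Thus $v$ is the value. Any optimal policy must make \eqref{flow} an equality almost everywhere, which completes part 3.

The payoff of a fixed policy is affine in the prior, because $\E_\alpha[p_t\alpha_t]=\alpha\E_Gp_t$. Hence $v$ is convex. The upper bound in part 1 is the full-information payoff. \qed

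\subsection{Proof of Lemma \ref{l:comp}}

For $b>0$ we have $K_M(b)>K_P(b)$. So $\Phi_M<\Phi_P$ and $\psi_M>\psi_P$ on $(0,\infty)$, and $v_M\le v_P$. Suppose $v_M=v_P$ at some $\alpha_0\in C_P$. Then $\alpha_0$ lies in $C_M$ and maximizes $v_M-v_P$. Near it, $\LL(v_M-v_P)\ge r(\psi_M(w_M)-\psi_P(w_P))$. The right side is positive at $\alpha_0$, contradicting (T1).

Let $w>0$ and $x=\psi_M(w)$. Then $H(b)(x-b)\le w$ for all $b\in[0,x)$, so
\[
\Phi_P\big((1-1/e)x\big)\le\int_0^{(1-1/e)x}\frac{w}{x-b}\,db=w .
\]
Hence $\psi_P(w)\ge(1-1/e)x$. \qed

\subsection{Proof of Proposition \ref{p:switch} (Optimal Switching)}

\emph{Step 1: the phases.} The function $w_i$ is nonnegative, vanishes at $0$ and $1$, and is convex on each side of $\alpha^*$. So it is nondecreasing on $[0,\alpha^*]$ and nonincreasing on $[\alpha^*,1]$, and the same holds for $b_i$.

Suppose $w_i(\alpha^*)=0$. Then $v_i=f=\alpha g+d$, so $\LL d\le rd$. Gronwall's inequality gives $\E_{\alpha^*}d(A_\tau)=0$ for all $\tau$. The martingale $A$ then never falls below its starting point and is constant, contrary to Assumption \ref{a:L}. Thus $C_i=(\lo_i,\hi_i)\ni\alpha^*$, and $C_M\subset C_P$ by Lemma \ref{l:comp}.

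Suppose $\lo_i=0$. Let $T$ be the minimum of $1$ and the exit time from $(0,\alpha^*/2)$, where $d\ge s/2$. For small $\alpha>0$, Lemma \ref{l:value} gives
\[
s\le v_i(\alpha)\le\E_\alpha v_i(A_T)-\tfrac{rs}2\E_\alpha T\le s+\alpha(g-s)-\tfrac{rs}2\E_\alpha T .
\]
But $\liminf_{\alpha\to0}\E_\alpha T\ge\Pr_B(L_1>-\infty)>0$, a contradiction. Parts 1 and 2 now follow from Lemma \ref{l:value}.

For part 3, let $\varphi_i=v_i-\alpha g$. It equals $w_i$ on $[\alpha^*,1]$ and is positive exactly on $[0,\hi_i)$.

\emph{Step 2: with bad-news jumps, $\hi_i=1$.} Suppose $\hi_i<1$. Near each $\alpha\in(\hi_i,1)$ we have $\LL\varphi_i\le0$, so $J\varphi_i(\alpha)\le0$ by (T2). But for $\alpha$ close to $\hi_i$, a positive mass of jumps lands below $\hi_i$. Then $J\varphi_i(\alpha)>0$, a contradiction.

\emph{Step 3: without bad-news jumps, $\hi_P<1$.} Let $\Sigma=\sigma^2+\int(1\wedge y^2)d\nu_G$. We claim that, for $\alpha^*\le\alpha_1<\alpha_2<1$,
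\begin{equation}\label{core}
\frac{6\Sigma\sqrt s\,(1-\alpha_1)^{5/2}}{(\alpha_2-\alpha_1)^2}\le r\sqrt{2/\bar h}\qquad\Longrightarrow\qquad\hi_P\le\alpha_2 .
\end{equation}
Let $\zeta=N((\alpha_2-\alpha)^+)^4$ with $N=s(1-\alpha_1)/(\alpha_2-\alpha_1)^4$. Then $\zeta''=12\sqrt{N\zeta}$ is nonincreasing. For $y>0$ we have $0\le\Delta\le(1-\alpha)(1\wedge y)$ and $\nu_\alpha\le\nu_G$. Under the hypothesis of \eqref{core}, formulas \eqref{gen} and \eqref{psi} give
\[
\LL\zeta\le\tfrac12\Sigma(1-\alpha_1)^2\zeta''\le r\psi_P(\zeta)\quad\text{on }[\alpha_1,1].
\]
Also $\varphi_P(\alpha_1)\le s(1-\alpha_1)=\zeta(\alpha_1)$. A positive maximum of $\varphi_P-\zeta$ on $[\alpha_1,1]$ would therefore occur at some $\alpha_0>\alpha_1$ in $C_P$. Near it, $\LL(\varphi_P-\zeta)\ge r(\psi_P(\varphi_P)-\psi_P(\zeta))>0$, contradicting (T1). So $\varphi_P\le\zeta$ on $[\alpha_1,1]$, which proves \eqref{core}. Its hypothesis holds for $\alpha_1=1-2\eps$ and $\alpha_2=1-\eps$ with $\eps$ small.

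\emph{Step 4: without bad-news jumps, $\hi_M<\hi_P$.} Suppose they are equal. Fix $\alpha_1\in(\alpha^*,\hi_M)$ and, for $\delta>0$, put
\[
Z=e^\delta S_{-\delta}\varphi_M-\varphi_P=n(\alpha)\varphi_M(\alpha')-\varphi_P(\alpha),
\]
where $\alpha'=\alpha\oplus(-\delta)$ and $n(\alpha)=\alpha+(1-\alpha)e^\delta\ge1$. For small $\delta$ we have $\alpha_1\oplus(-\delta)>\alpha^*$ and, by Lemma \ref{l:comp}, $Z(\alpha_1)<0$. Since $Z(\hi_M)>0=Z(1)$, $Z$ has a positive maximum on $[\alpha_1,1]$ at some $\alpha_0\in(\alpha_1,1)$, and $\alpha_0\oplus(-\delta)\in C_M$. By (T3), near $\alpha_0$,
\[
\LL Z\ge r\big[n(\alpha)\psi_M(w_M(\alpha'))-\psi_P(w_P(\alpha))\big].
\]
At $\alpha_0$ the bracket is positive, by \eqref{psi}, $\psi_M\ge\psi_P$ and $Z(\alpha_0)>0$. This contradicts (T1). \qed

\subsection{Proof of Proposition \ref{p:stop} (Stopping Beliefs)}

Let $u_i=v_i-s$ and $u_0=f-s$. These functions are nonnegative and nondecreasing. On $[0,\alpha^*)$ we have $u_i=w_i$ and $I=Ju_0$.

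\emph{Step 1: $\lo_M\le\ah$; and $\lo_P=\ah$ implies $\ah\oplus y_0\ge\hi_P$.}
For $\alpha<\lo_i$, Lemma \ref{l:value} and (T2) give $I(\alpha)\le Ju_i(\alpha)\le rd(\alpha)$. Since $I-rd$ is strictly increasing, $\lo_i\le\ah$.

If $\lo_P=\ah$, then $\ah<\alpha^*$, so there are good-news jumps. Let $\alpha\uparrow\ah$. Fatou's lemma gives
\[
\int u_P(\ah\oplus y)\,\nu_{\ah}(dy)\le rd(\ah)=\int u_0(\ah\oplus y)\,\nu_{\ah}(dy).
\]
Hence $w_P(\ah\oplus y)=0$ for $\nu_G$-almost all $y>0$. This says $\ah\oplus y_0\ge\hi_P$.

\emph{Step 2: stopping is efficient if and only if $\lo_P=\ah$.}
The ``if'' part follows from $\lo_P\le\lo_M\le\ah$. For the converse, suppose $\lo_M=\lo_P=a<\ah$, and fix $a<\alpha_1<\alpha_2<\ah$. Let $\chi=u_0+\vartheta(\alpha-\alpha_2)^+$, with $\vartheta>0$ so small that $J\chi<rd$ on $[0,\alpha_1]$.

The compact set
\[
\{\alpha\ge\alpha_1:u_M\ge\chi\}=\{\alpha\ge\alpha_1:w_M\ge\vartheta(\alpha-\alpha_2)^+\}
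\]
lies in $C_M$. By Lemma \ref{l:comp}, $u_P-u_M$ is bounded away from zero on it. So we can fix $\eta>0$ with
\[
\eta(u_M-\chi)-(u_P-u_M)<0\quad\text{on all of }[\alpha_1,1].
\]
As $\delta\downarrow0$, the function $Z=(1+\eta)S_\delta u_M-\eta\chi-u_P$ converges uniformly to the left side. Choose $\delta>0$ so small that $Z<0$ on $[\alpha_1,1]$, that $\alpha_1\oplus\delta<\alpha^*$, and that
\[
k:=(1+\eta)rS_\delta d-rd-\eta J\chi>0\quad\text{on }[0,\alpha_1].
\]
The last requirement can be met because $k\to\eta(rd-J\chi)$ uniformly there.

Now $Z(a)=(1+\eta)S_\delta u_M(a)>0$. So $Z$ has a positive global maximum at some $\alpha_0\in(0,\alpha_1)$. With $n=(1+\eta)(\alpha_0e^\delta+1-\alpha_0)\ge1$, positivity means $n\,w_M(\alpha_0\oplus\delta)>w_P(\alpha_0)$. In particular $\alpha_0\oplus\delta\in C_M$. By Lemma \ref{l:value}, (T2) and (T3), near $\alpha_0$,
\[
\LL Z\ge k+r\big[(1+\eta)S_\delta(\psi_M\circ w_M)-\psi_P(w_P)\big].
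\]
At $\alpha_0$ the bracket equals $n\psi_M(w_M(\alpha_0\oplus\delta))-\psi_P(w_P(\alpha_0))$, which is positive by \eqref{psi} and $\psi_M\ge\psi_P$. This contradicts (T1).

\emph{Step 3: if $\mu\le0$ and $\ah\oplus y_0\ge\hi_P$, then $\lo_P=\ah$.}
The hypothesis forces $y_0>0$, so good news arrives at a finite positive rate. Until it arrives, $A$ is nonincreasing. For $\alpha\le\ah$ we have $\nu_\alpha\le\nu_{\ah}$ on $(0,\infty]$, and so
\[
\int_{y>0}u_P(\alpha\oplus y)\nu_\alpha(dy)\le\int_{y>0}u_P(\ah\oplus y)\nu_{\ah}(dy)=I(\ah)=rd(\ah)\le rd(\alpha).
\]
Suppose $\ah\in C_P$, and start there. Let $T$ be the minimum of $1$, the time of the first good news and the exit time from $C_P$. The compensation formula gives $\E u_P(A_T)\le u_P(\ah)+r\E\int_0^Td(A_u)du$. By Lemma \ref{l:value}, the left side exceeds the right by $r\E\int_0^T\psi_P(w_P(A_u))du>0$, a contradiction.

\emph{Step 4: $\lo_P=\ah$ implies}
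\begin{equation}\label{drift}
\mu\,\ah(1-\ah)\,g\,h(0)\le6r .
\end{equation}
Assume $\lo_P=\ah$ and that \eqref{drift} fails, possibly with $\mu=\infty$. Choose a finite $\mu'$ with $6r/(gh(0))<\mu'<\mu\ah(1-\ah)$. By Step 1, $y_0>0$, so good news has finite intensity.

Fix $\xi\in C^2(\mathbb R)$ with $0\le\xi\le3$, $\xi(z)=e^z$ for $z\le1$, and $\xi(z)=0$ for $z\ge2$. Put $\xi_\eps(\alpha)=\xi(z)$ with $z=(\alpha-\ah)/\eps$. For $\alpha\in[\ah,\ah+\eps]$, formula \eqref{gen} gives
\[
\eps\LL\xi_\eps=e^z\Big[\frac{\sigma^2\alpha^2(1-\alpha)^2}{2\eps}+\int_{y<0}\big(\eps(e^{\Delta/\eps}-1)-\Delta\big)d\nu_\alpha-\int_{y>0}\Delta\,d\nu_\alpha\Big]+O(\eps).
\]
The first integrand is nonnegative and differs from $|\Delta|$ by at most $\eps$. By Fatou's lemma, the lower limit of the bracket as $\eps\to0$ and $\alpha\to\ah$ is at least $\mu\ah(1-\ah)$. This includes the case $\mu=\infty$, in which $\sigma>0$ or $\int_{y<0}|\Delta|d\nu_{\ah}=\infty$. Since $e^z\ge1$, we obtain $\LL\xi_\eps\ge\mu'/\eps$ on $[\ah,\ah+\eps]$ for all small $\eps$.

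Take such an $\eps$ with $\ah+2\eps<\alpha^*$. Let $m=w_P(\ah+\eps)/3>0$ and $Z=m\xi_\eps-w_P$. Then $Z(\ah)=m$, $Z<m$ below $\ah$, and $Z\le0$ from $\ah+\eps$ on. So $Z$ has a global maximizer $\alpha_0\in[\ah,\ah+\eps)$. Write $X=\psi_P(w_P)$. Since $w_P=u_P-u_0$, near $\alpha_0$ we have $\LL Z\ge m\LL\xi_\eps+I-rd-rX$. Also $(I-rd)(\alpha_0)\ge rg(\alpha_0-\ah)$. Hence (T1) gives
\begin{equation}\label{key}
m\mu'/\eps+rg(\alpha_0-\ah)\le rX(\alpha_0)\le rX(\ah+\eps).
\end{equation}
As $\eps\to0$, $3m=\Phi_P(X(\ah+\eps))\sim h(0)X(\ah+\eps)^2/2$. So \eqref{key} yields
\[
\limsup_{\eps\to0}\frac{X(\ah+\eps)}{\eps}\le\frac{6r}{\mu'h(0)}<g .
\]
Thus $X(\alpha)\le g(\alpha-\ah)$ on a right neighborhood of $\ah$. For small $\eps$, the first inequality in \eqref{key} then gives $m\le0$, a contradiction.

\emph{Step 5: parts 1 and 3.}
Part 1 follows from Steps 2 and 3. For part 3, suppose stopping is efficient. Steps 1, 2 and 4 give $\mu<\infty$ and $\ah\oplus y_0\ge\hi_P>\alpha^*$. If $y_0=\infty$, we are in case 1 or 2(a). If $y_0<\infty$, then $\hi_P<1$. By Proposition \ref{p:switch} there are no bad-news jumps, so we are in case 2(b).

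\emph{Step 6: part 2.}
Scaling costs by $\rho$ multiplies the planner's cost of any given reporting probability by $\rho$. It divides $h(0)$ and $\bar h$ by $\rho$. Hence $w_P(\ah)$ is continuous and nonincreasing in $\rho$, and stopping is efficient exactly when it is zero. It remains to show that this happens for large $\rho$ and fails for small $\rho$.

In case (a), \eqref{drift} fails for small $\rho$. For large $\rho$ we use a barrier. Let $\zeta=0$ on $[0,\ah]$ and $\zeta=g-s$ on $[\alpha^*,1]$. In between, let $\zeta=(g-s)(3z^2-2z^3)$ with $z=(\alpha-\ah)/(\alpha^*-\ah)$. This function is $C^1$ and nondecreasing. With $\lambda=\nu_G(\{\infty\})$ we have $I=\lambda\alpha(g-s)$, and \eqref{genBV} gives
\[
\LL\zeta\le\mu\zeta'+\lambda\alpha(g-s-\zeta).
\]
So $\LL\zeta\le rd$ outside $(\ah,\alpha^*)$. Inside, $\LL\zeta-rd\le N(\alpha-\ah)\le N'\sqrt\zeta$, with constants independent of $\rho$. By \eqref{psi}, $\LL\zeta\le r(d+\psi_P(\zeta))$ everywhere once $\rho$ is large. A positive maximum of $u_P-\zeta$ would occur below $\alpha^*$, at a point where $w_P>\zeta$. Near it, $\LL(u_P-\zeta)\ge r(\psi_P(w_P)-\psi_P(\zeta))>0$, contradicting (T1). So $w_P(\ah)\le\zeta(\ah)=0$.

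In case (b), $\mu<0$. By Steps 1--3, stopping is efficient if and only if $\hi_P\le\alpha_2:=\ah\oplus y_0$. For large $\rho$ this follows from \eqref{core} with $\alpha_1=\alpha^*$. For small $\rho$, start at $\alpha_2$, have everyone report until date $t$, and then use the better arm forever. This earns at least $\alpha_2g+e^{-rt}\E d(A_t)-\rho\bar c$. The drift is negative and jumps have finite intensity, so we can fix $t$ with $\E d(A_t)>0$. For small $\rho$ we get $w_P(\alpha_2)>0$, that is, $\hi_P>\alpha_2$. \qed

\subsection{Proof of Proposition \ref{p:speed} (Learning Speeds)}

Log-concavity of $\Phi_P(c)=\int_0^cH$ means $\Phi_P\le H^2/h$ on $(0,\bar c]$. At $\alpha\in C_M$, put $x=\psi_M(w_M)$. Then $w_M=H(b_M)(x-b_M)$, and the first-order condition is $h(b_M)(x-b_M)\ge H(b_M)$. Hence
\begin{equation}\label{foc}
w_M\ge H(b_M)^2/h(b_M),\quad\text{with equality if }b_M<\bar c .
\end{equation}
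For the planner, $b_P=\min\{\psi_P(w_P),\bar c\}$.

\emph{Part 1.} On $C_M$, \eqref{foc} and Lemma \ref{l:comp} give $\Phi_P(b_M)\le w_M<w_P$, so $b_M<\psi_P(w_P)$. Off $C_M$ we have $b_M=0$. This proves the ranking. Along a given path of $L$, the monopolist's exit time is weakly earlier and his clock \eqref{clock} is weakly larger. So his $\tau_t$ is weakly smaller.

\emph{Part 2.} Choose $c\in(0,\bar c)$ and $\omega$ with $H(c)^2/h(c)<\omega<\Phi_P(c)$. Regularity gives $(H^2/h)'=H\beta'>0$. By \eqref{foc}, we have $b_M>c>b_P$ on the open set where $w_M>H(c)^2/h(c)$ and $w_P<\Phi_P(c)$. We show that this set is nonempty for large $s$.

Here $\alpha^*=1/2$ and $I-d=s(3\alpha-1)$, and $\lo_M=\lo_P=1/3$ by Proposition \ref{p:stop}. Let $\alpha_0$ be the largest belief in $[1/3,2/5]$ with $w_M\le\omega$. From $\alpha_0$, the belief falls until it jumps to $1$ or reaches $1/3$. Call this time $T$. Then $w_i(A_T)=0$ and
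\[
T\le T_0:=\log\frac{2\alpha_0}{1-\alpha_0}<1 .
\]
Lemma \ref{l:value} and the compensation formula for $f$ give
\[
w_i(\alpha_0)=\E\int_0^T\big[s(3A_u-1)-\psi_i(w_i(A_u))\big]du .
\]
Before $T$ we have $\psi_M(w_M)\le\psi_M(\omega)\le N:=c+\omega/H(c)$. Therefore
\[
s\,\E\int_0^T(3A_u-1)\,du\le\omega+N,\qquad w_P(\alpha_0)\le\omega+NT_0 .
\]
The expectation is a continuous function of $\alpha_0$ alone, and is positive for $\alpha_0>1/3$. So $\alpha_0\to1/3$ and $T_0\to0$ as $s\to\infty$. For large $s$ we get $w_M(\alpha_0)=\omega$ and $w_P(\alpha_0)<\Phi_P(c)$, as required. How large $s$ must be depends only on $\omega$ and on $H$ restricted to $[0,c]$.

\emph{Part 3.} Define $H_n$ by
\begin{equation}\label{Hn}
\frac1{H_n(c)}=10(1-c)+\frac1{nc},\qquad0<c\le\bar c_n,
\end{equation}
where $\bar c_n>0.9$ is the point at which the right side equals $1$. This distribution is regular, and its density is smooth and positive on $[0,\bar c_n]$. We have
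\[
\frac{H_n(c)^2}{h_n(c)}=\frac1{10+1/(nc^2)}<\frac1{10},\qquad\int_0^{0.8}H_n\to\frac{\log5}{10}>\frac1{10}.
\]
Fix a large $n$, take $c=0.8$, and fix $s$ as in part 2. Keep $H=H_n$ on $[0,0.8]$. Since $1/H_n(0.8)>2$, we can continue $1/H$ smoothly, with negative first and positive second derivative, so that it reaches $1$ only at some $\bar c>2s=(\lambda/r+1)(g-s)$. The resulting $H$ is regular, and part 2 applies to it with the same $s$. \qed

\subsection{Proof of Proposition \ref{p:surplus} (Social Surplus)}

Buyers' rents are nonnegative and the planner can copy the monopolist, so $v_M\le\Lambda\le v_P$. The belief process in the scaled market is $A_{\gamma\tau}$. With $w^\gamma=v_P^\gamma-f$, Lemma \ref{l:value} therefore gives
\[
\LL v_P^\gamma=\frac r\gamma\big(d+\psi_P(w^\gamma)\big)\quad\text{on }\{w^\gamma>0\}.
\]
For $\gamma=1-1/e$, the right side is at least $r(d+\psi_M(w^\gamma))$ by Lemma \ref{l:comp}. Near a positive maximum of $v_P^\gamma-v_M$ we would have $\LL(v_P^\gamma-v_M)\ge r(\psi_M(w^\gamma)-\psi_M(w_M))>0$, contradicting (T1).

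For tightness, let $\gamma>1-1/e$, and choose $x\in(0,1)$ with $1-e^{-x}<\gamma x$. Let $r=1$ and $g=2s$. Let the only signal be conclusive news, arriving at rate $1$ in each state. From $\alpha^*=1/2$, the belief stays put for a mean report time of $1$ and then jumps to $0$ or $1$. This raises $f$ by $s/2$ on average. So at $\alpha^*$,
\[
w_M+\psi_M(w_M)=\frac s2=w^\gamma+\frac{\psi_P(w^\gamma)}\gamma .
\]
Take $H=H_n$ from \eqref{Hn} and $s=2(\Phi_M(x)+x)$. Then $w_M=\Phi_M(x)$, and the bonus $b_n$ maximizes $H_n(b)(x-b)$.

On $[0,x]$ this objective is at most $(x-b)/(10(1-b))$, which is strictly decreasing in $b$. For each small $b>0$ the objective converges to that bound as $n\to\infty$. Hence $w_M\to x/10$ and $b_n\to0$. Rents are at most $b_n$, so
\[
\Lambda(\alpha^*)-f(\alpha^*)\le\omega_n:=w_M+b_n\to x/10 .
\]
On $[0,0.9]$, $\Phi_P(c)\to-\frac1{10}\log(1-c)$, so $\psi_P(\omega_n)\to1-e^{-x}$. Consequently
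\[
\omega_n+\frac{\psi_P(\omega_n)}\gamma\ \to\ \frac x{10}+\frac{1-e^{-x}}\gamma\ <\ \frac x{10}+x=\lim_{n\to\infty}\frac s2 .
\]
For large $n$ this gives $\omega_n<w^\gamma(\alpha^*)$, and so $\Lambda(\alpha^*)<v_P^\gamma(\alpha^*)$. \qed

\end{document}
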